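# The complexity of gradient methods with momentum under a line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods whose step is a nonnegative combination of the negative gradient and the previous step, and which are safeguarded by a line search. On smooth strongly convex functions with condition number $\kappa$, we show that the best complexity in this class lies between $\kappa^{2/3}$ and $\kappa^{3/4}$, up to logarithmic factors. The upper bound comes from a randomized method, every step of which passes the Armijo test. The lower bound comes from one explicit function that is hard for all coefficient sequences at once. It covers every nonnegative conjugate gradient formula and every restart rule, with Armijo, Wolfe, exact or Zhang–Hager line searches. Thus momentum with a line search can beat steepest descent by a polynomial factor, but it must lose a polynomial factor to Nesterov's method.

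## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$, $g_k=\nabla f(x_k)$ and $f^*=\min f$. Following Lapucci, Liuzzi, Lucidi, Pucci and Sciandrone [1], a *gradient method with momentum* is a scheme
$$x_{k+1}=x_k-\alpha_kg_k+\beta_k(x_k-x_{k-1}),\qquad \alpha_k,\beta_k\ge0,\qquad x_{-1}=x_0. \tag{1}$$
The class contains the heavy-ball method. It also contains the conjugate gradient methods with a nonnegative parameter, such as Fletcher–Reeves, Dai–Yuan and PRP+, with or without restarts.

In [1] the coefficients come from a two-dimensional model, and the step must pass the Armijo test
$$f(x_{k+1})\le f(x_k)+\gamma\, g_k^T(x_{k+1}-x_k)\le f(x_k). \tag{2}$$
The complexity bound obtained there is that of steepest descent. This leaves open how much a good choice of the two coefficients can gain. For strongly convex functions, the natural benchmarks are the order $\kappa$ of steepest descent and the optimal order $\sqrt\kappa$ of Nesterov's method [2].

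We prove that the answer is neither.

- **Upper bound (Theorem 4).** A randomized method of the form (1) satisfies (2) with $\gamma=1/5$ at every iteration. It reduces the gradient norm by a factor $\varepsilon$ in $O(\kappa^{3/4}\log\kappa\,\log(1/\varepsilon))$ expected iterations and evaluations.
- **Lower bound (Theorem 9).** For each large $\kappa$ there is one function on which every sequence satisfying (1) and (2) needs $\Omega(\kappa^{2/3}/\log^2\kappa)$ iterations to reduce the error tenfold. This holds even if the coefficients are chosen with complete knowledge of $f$.

To our knowledge, no published method satisfying (1) and (2) improves polynomially on $\kappa$, and no published lower bound for the whole class improves on $\sqrt\kappa$.

Section 2 explains the ideas and the related literature. Section 3 isolates a property shared by the usual line searches. Sections 4 and 5 prove the two bounds, and Section 6 states what remains open. The letters $c,C$ denote positive absolute constants. Notation introduced in Section 4 or 5 is local to that section.

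## 2 The main idea

A method of the form (1) moves along $-m$, where $m$ is a running average of past gradients. The same average of the tangent planes gives an affine minorant of $f$ with slope $m$. Let $e\ge0$ be the gap between $f$ and this minorant at the current point. In the continuous model with memory length $\ell$,
$$\dot x=-m,\qquad \ell\,\dot m=\nabla f(x)-m,\qquad\text{we have}\qquad \frac{d}{dt}\Big(e+\frac\ell2\|m\|^2\Big)=-\frac e\ell .$$
Since $e\ge\|\nabla f(x)-m\|^2/(2L)$, this identity limits the total oscillation of the gradient, which is what makes the Armijo test fail.

Take $L=1$. We show that random steps of mean length $\sigma$ preserve the identity well enough when $\sigma^3\le\ell$, and that about $\ell$ additional steps suffice to maintain descent. The total cost $\kappa/\sigma+\ell$ is then of order $\kappa^{3/4}$.

The lower bound rests on a conflict between two requirements. On quadratics, a method that keeps its momentum only over stretches of length $\ell$ needs about $\kappa/\sqrt\ell$ iterations. A method that keeps it longer also conserves the angular momentum of every rotationally symmetric component of $f$. Our function repeatedly sets such components in rotation, and a line search tolerates this only if there are about $\ell$ iterations. The two costs agree at $\ell=\kappa^{2/3}$.

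### 2.1 Related works and open problems

**Particular adaptive rules.** Nemirovsky and Yudin [3] gave slow examples for classical conjugate gradient methods. Das Gupta et al. [4] studied the worst case of the Fletcher–Reeves and Polak–Ribière–Polyak methods. Kuruzov, Dorofeev and Gasnikov [5] proved that exact minimization over the plane of gradient and momentum needs $\Omega(\kappa\log(1/\varepsilon))$ iterations. These results do not exclude a better rule. With additional directions, exact subspace minimization attains the optimal convex rate [6].

**Coefficients fixed in advance.** Constant coefficients do not accelerate [7]. For predetermined schedules with $\beta_k\in[0,1)$, Ma and Zhang [8] proved an error bound $\Omega(K^{-(1+\sqrt5)/2}/\log K)$ after $K$ steps on convex functions. Their function depends on the schedule, so adaptive rules are not covered. We borrow from this line of work the use of one-sided Huber terms.

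On the positive side, silver stepsizes give the order $\kappa^{0.786\ldots}$ [9]. The random schedules of He and Zhang [10] give the rate $O(K^{-3/2})$, hence the order $\kappa^{2/3}$ after restarting. Neither enforces (2). Theorem 9 shows that no line search rule in the class (1) can improve on the exponent of [10].

**Tools.** The aggregated minorant, the quantity $e+\frac\ell2\|m\|^2$ and the null step come from bundle methods [11]. Our randomization, both inside an interval and of its endpoints, is modelled on [10]. Exponentially distributed steps appear in [12]. Viewing a three-term recurrence as a loaded string is classical [13].

## 3 A property of line searches

**Definition 1.** A sequence $x_0,\dots,x_K$ is *$\Gamma$-controlled* if $f(x_k)\le f(x_0)$ for all $k$, and
$$\sum_{k<K}\|g_{k+1}-g_k\|^2\le\Gamma L\,(f(x_0)-f^*).$$

**Proposition 1.** Put $f_k=f(x_k)$ and $d_k=x_{k+1}-x_k$. A sequence is $\Gamma$-controlled if one of the following conditions holds for all $k$.

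1. The Armijo test (2), with $\Gamma=2/\gamma$. This includes Wolfe and Goldstein searches.
2. The nonmonotone test of Zhang and Hager [14], with $\Gamma=2/(\gamma\vartheta)$. Here $g_k^Td_k\le0$ and $f_{k+1}\le R_k+\gamma g_k^Td_k$, where $R_0=f_0$, $R_{k+1}=(1-\vartheta_k)R_k+\vartheta_kf_{k+1}$ and $0<\vartheta\le\vartheta_k\le1$.
3. $g_{k+1}^Td_k\le0$, with $\Gamma=2$. This includes exact line and subspace searches.

*Proof.* By smoothness and convexity [2], $\|g_{k+1}-g_k\|^2/(2L)$ is bounded by each of
$$f_{k+1}-f_k-g_k^Td_k\qquad\text{and}\qquad f_k-f_{k+1}+g_{k+1}^Td_k.$$
The second bound gives case 3. In case 2 we have $f_{k+1}\le R_{k+1}\le R_k-\gamma\vartheta|g_k^Td_k|$. Hence $f_k\le f_0$ and $\sum|g_k^Td_k|\le(f_0-f^*)/(\gamma\vartheta)$. Summing the first bound proves the claim. Case 1 is the choice $\vartheta=1$. ∎

## 4 Algorithmic model

We may assume $\kappa\ge100$. The method works in cycles. At the start of a cycle, let $G=\|\nabla f(x)\|>0$ and replace $f$ by $z\mapsto LG^{-2}f(Gz/L)$. This rescaling preserves $\kappa$, the form (1) and the test (2). We can therefore describe a cycle assuming $L=1$ and $\|\nabla f(x)\|=1$ initially.

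The state is a triple $(x,m,e)$ such that
$$f(z)\ge f(x)-e+m^T(z-x)\qquad\text{for all }z. \tag{3}$$
Two operations preserve (3):

- **Move$(t)$**, for $t\ge0$: replace $x$ by $x-tm$, and $e$ by $e+f(x-tm)-f(x)+t\|m\|^2$.
- **Mix$(\tau)$**, for $\tau\in[0,1]$: replace $m$ by $(1-\tau)m+\tau\nabla f(x)$, and $e$ by $(1-\tau)e$.

Consecutive Mixes combine into one. Thus each Move of positive length $t_k$ is an iteration of (1), with $\alpha_k=t_k\tau$ and $\beta_k=(1-\tau)t_k/t_{k-1}$. Taking $z=x-(\nabla f(x)-m)$ in (3) gives $\|\nabla f(x)-m\|^2\le2e$.

Let $\eta$ be a sufficiently small absolute constant. In the proofs below, $c$ and $C$ do not depend on $\eta$. Set
$$\ell=\kappa^{3/4},\qquad\delta=\frac\eta{\log\kappa},\qquad V=e+\frac\ell2\|m\|^2,\qquad\rho(u)=\frac{\nabla f(x-um)^Tm}{\|m\|^2}.$$
The slope ratio $\rho$ is nonincreasing and 1-Lipschitz.

**Algorithm 1 (one cycle).**

1. Set $m=\nabla f(x)$ and $e=0$.
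2. While $\|m\|>1/16$ and $V<512\ell$, perform the following *round*. Set
$$E=e+\sqrt\kappa,\qquad a=\ell/E,\qquad\sigma=\delta a.$$
Draw $T$ from the exponential law with mean $\sigma$. If $T>\eta a$, do nothing. Otherwise:
   - **(a)** If $\rho(T)>3/2$, apply Move$(T)$.
   - **(b)** If $1/2\le\rho(T)\le3/2$, draw $t$ uniformly from $[0,T]$. Apply Move$(t)$, Mix$(T/\ell)$ and Move$(T-t)$, in this order.
   - **(c)** If $\rho(T)<1/2$, set $t=0$ when $\rho(0)\le3/4$. Otherwise find by bisection $t\in(0,T)$ with $\rho(t)\in[1/2,3/4]$. Apply Move$(t)$ and then Mix$(\sqrt\eta/E)$.
3. Take $\lceil64\ell\rceil$ gradient steps with stepsize 1.

### 4.1 Properties of the steps

Fix a round with initial state $(x,m,e)$ and final state $(x^+,m^+,e^+)$. Write
$$x(u)=x-um,\qquad r(u)=\nabla f(x(u))-m,\qquad q(u)=m^Tr(u),\qquad\psi(u)=\|r(u)\|^2 .$$
Then $q=(\rho-1)\|m\|^2$, and the loop condition gives
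$$c\le\|m\|\le C,\qquad c\le a\le\kappa^{1/4}\le\sqrt E,\qquad\|r(u)\|\le C(\sqrt E+u). \tag{4}$$

**Proposition 2.** At the start of each round $\rho(0)\le2$, and every iteration satisfies (2) with $\gamma=1/5$. In each round,
$$\|m^+-m\|\le C\sqrt{\eta/E},\qquad|e^+-e|\le C\sqrt\eta\,a.$$
In cases (a) and (b), also $\|x^+-x(T)\|\le C\eta$ and $f(x^+)\le f(x)-T/1000$.

*Proof.* Initially $\rho(0)=1$, and we argue by induction. Along the first Move of a round, the slope ratio lies in $[1/2,2]$. This settles case (a).

In case (b), (4) and $T\le\eta\ell/E$ give $\|m^+-m\|\le C\eta/\sqrt E$. The points of the second Move are $x(u)-(u-t)(m^+-m)$ for $u\in[t,T]$. Each lies within $C\eta$ of $x(u)$, and the gradient there has norm at most $C\sqrt E$. So the slope ratio along $m^+$ differs from $\rho(u)$ by at most $C\eta$. It stays in $[0.49,2.01]$ and ends below 2.

In case (c), the Mix changes $m$ by at most $C\sqrt{\eta/E}$. Hence it changes both $\nabla f^Tm$ and $\|m\|^2$ by at most $C\sqrt\eta$. The ratio was at most $3/4$, so it ends below 2.

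A Move with slope ratio in $[0.49,2.01]$ satisfies (2) with $\gamma=1/5$, and so do the gradient steps. The bound on $f(x^+)$ follows from $\|m\|>1/16$. Finally, the Moves change $e$ by at most $CT$, and the Mix changes it by at most $C\sqrt\eta$. ∎

### 4.2 Expected decrease and complexity

In case (b), the random $t$ cancels the leading error in $V$. The random $T$ makes the next error telescope. To express this, define
$$H(x,m,\sigma)=\frac{\sigma^2}{2\ell}\int_0^\infty v\exp(-v)\,\|\nabla f(x-v\sigma m)-m\|^2\,dv,$$
$$U=V+H+\kappa^{-1/4}(f(x)-f^*).$$
Both are nonnegative functions of the state. The symbol $\Delta$ denotes the change in one round.

**Proposition 3.** Conditionally on the state at the start of a round,
$$\mathbb E\,\Delta(V+H)\le C\delta^2,\qquad\mathbb E\,\Delta U\le-c\delta-\eta\,\mathbb P(\text{case (c)}).$$

*Proof.* We first treat $H$. Put
$$h(T)=H(x(T),m,\sigma)=\frac1{2\ell}\int_0^\infty u\exp(-u/\sigma)\,\psi(u+T)\,du,$$
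$$A(T)=\frac1{4\ell}\int_0^Tu^2\psi'(u)\,du,\qquad Z=h(T)-h(0)-A(T).$$
Since $T$ is exponential, Fubini's theorem gives
$$\mathbb E\,h(T)-h(0)=\int_0^\infty\exp(-s/\sigma)h'(s)\,ds=\frac1{4\ell}\int_0^\infty u^2\exp(-u/\sigma)\psi'(u)\,du=\mathbb E\,A(T).$$
Thus $\mathbb EZ=0$.

By (4), $|\psi'(u)|\le C(\sqrt E+u)$ and $\sigma^2\sqrt E/\ell\le\delta^2$. Therefore
$$|h(T)-h(0)|+|A(T)|\le C\eta^2T\qquad\text{if }T\le\eta a, \tag{5}$$
and $|Z|\le C\delta^2\sigma(1+T/\sigma)^4$ for all $T$. The event $T>\eta a$ is the event $T/\sigma>\log\kappa$, and $\sigma\le\kappa^{1/4}$. Hence
$$|\mathbb E[Z;\,T\le\eta a]|=|\mathbb E[Z;\,T>\eta a]|\le C\delta^2. \tag{6}$$

Next we compare the new value $H^+$ with $h(T)$, for $T\le\eta a$. Proposition 2 gives $|\sigma^+/\sigma-1|\le C/\sqrt E$ and $a\|m^+-m\|\le C$. The vectors under the norm in the two integrals have size at most $C(1+v)\sqrt E$. They differ by at most $C(1+v)(1+\|x^+-x(T)\|)$. It follows that
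$$|H^+-h(T)|\le C\delta^2\,(1+\|x^+-x(T)\|). \tag{7}$$

We now treat $V$. A first Move of length $t$ changes both $e$ and $V$ by $-\int_0^tq$. If $e(t)$ is the resulting value of $e$, a subsequent Mix$(\tau)$ changes $V$ by
$$-\tau e(t)+\ell\tau q(t)+\tfrac12\ell\tau^2\psi(t). \tag{8}$$

*Case (a).* Here $q\ge1/512$ on $[0,T]$, so $\Delta V\le-T/512$. By (5), (7) and $e<512\ell$,
$$\Delta(V+H)\le Z-c_0Te/\ell+C\delta^2,\qquad c_0=2^{-19}.$$

*Case (b).* Here $\tau=T/\ell$, $|q|\le C$ on $[0,T]$, $\tau\psi(t)\le C$ and $|e(t)-e|\le CT$. We have $m^+=m+\tau r(t)$ and $x^+=x(T)-(T-t)\tau r(t)$. By the descent lemma at $x(T)$, the second Move changes $V$ by
$$f(x^+)-f(x(t))+(T-t)\|m^+\|^2\le-\int_t^Tq-(T-t)\tau\,r(T)^Tr(t)+C\,\frac{T^2+T^3}\ell .$$
Cocoercivity gives $\|r(T)-r(t)\|^2\le(T-t)(q(t)-q(T))\le CT$. Hence $2r(T)^Tr(t)\ge\psi(T)+\psi(t)-CT$. Adding the three contributions,
$$\Delta V\le-\frac{Te}\ell+\Big(Tq(t)-\int_0^Tq\Big)+\frac T{2\ell}\big(t\psi(t)-(T-t)\psi(T)\big)+C\,\frac{T^2+T^3}\ell .$$
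Average over $t$. The second term vanishes, and the third becomes $-A(T)$ after integration by parts. With (7),
$$\mathbb E_t\,\Delta(V+H)\le Z-Te/\ell+C\delta^2+C(T^2+T^3)/\ell .$$

*Case (c).* The Move raises $V$ by at most $CT\le C\eta a$. Since $q(t)\le-1/1024$, expression (8) is at most $-c\sqrt\eta\,a+C\eta a$. For small $\eta$, (5), (7) and $a\ge c$ give
$$\Delta(V+H)\le Z-2\eta .$$

Finally we average over $T$. Since $a^3\le\ell$, we have $\mathbb E(T^2+T^3)/\ell\le C\delta^2$. Together with (6), this proves the first claim.

For the second claim, note that in cases (a) and (b) the last term of $U$ falls by at least $c_0T\sqrt\kappa/\ell$. In case (c) it does not increase, and $c_0TE/\ell\le\eta$. Therefore
$$\mathbb E\,\Delta U\le-c_0\frac E\ell\,\mathbb E[T;\,T\le\eta a]+C\delta^2-\eta\,\mathbb P(\text{case (c)}).$$
The first term is at most $-c_0\delta/2$, and it dominates $C\delta^2$ for small $\eta$. ∎

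**Theorem 4.** Repeating Algorithm 1 produces a sequence of the form (1) that satisfies (2) with $\gamma=1/5$ at every iteration. For $\varepsilon\in(0,1/2]$, the expected number of iterations, function evaluations and gradient evaluations needed to reach $\|\nabla f(x)\|\le\varepsilon\|g_0\|$ is
$$O\big(\kappa^{3/4}\log\kappa\,\log(1/\varepsilon)\big).$$

*Proof.* At the start of a cycle, $V=\ell/2$, $H\le C\delta^2\ell$ and $f(x)-f^*\le\kappa/2$. So $U\le2\ell$. By Proposition 3 and optional stopping, the expected number of rounds is at most $C\ell/\delta$. The expected number of rounds of type (c) is at most $2\ell/\eta$.

A bisection uses $O(\log\kappa)$ gradients, because $\rho$ is 1-Lipschitz and $T\le\kappa^{1/4}$. The rest of a round costs $O(1)$. Thus a cycle has expected cost $O(\ell\log\kappa)$.

Let $(x,m,e)$ be the state when the loop ends. Proposition 3 and Fatou's lemma give $\mathbb EV\le\ell/2+C\delta\ell\le\ell$. At this point either $\|m\|\le1/16$, or $V\ge512\ell$ and $\|m\|\le\sqrt{2V/\ell}\le V/(16\ell)$. Hence $\mathbb E\|m\|\le1/8$ and $\mathbb Ee\le\ell$.

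Let $\bar g_0,\dots,\bar g_N$ be the gradients along the $N=\lceil64\ell\rceil$ final steps. The descent lemma and (3) give
$$\tfrac12\sum_{i<N}\|\bar g_i\|^2\le e+\|m\|\sum_{i<N}\|\bar g_i\|\le e+N\|m\|^2+\tfrac14\sum_{i<N}\|\bar g_i\|^2 .$$
By cocoercivity, these steps do not increase the gradient norm. So $\|\bar g_N\|\le2\|m\|+2\sqrt{e/N}$, and $\mathbb E\|\bar g_N\|\le1/2$.

Each cycle therefore halves the gradient norm in conditional expectation. More than $j$ cycles are needed with probability at most $2^{-j}/\varepsilon$, so the expected number of cycles is $O(\log(1/\varepsilon))$. ∎

## 5 A lower bound for every choice of the coefficients

### 5.1 The hard function

Fix the constants $q=2^{14}$, $\omega=5q^2$ and $\nu=1/\omega$. Let $S$ be a sufficiently large integer, and put $\mu=1/S$ and
$$\phi(w)=\tfrac\mu2(w-2S)^2 .$$
For $r\ge1$ we use three auxiliary functions:

- $D_r(y)=\frac12(\|y\|-r)_+^2$ on $\mathbb R^2$.
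- $B_r$ on $\mathbb R$, with $B_r(0)=0$ and $B_r'(\xi)=\frac{\omega-\mu}{1+\nu^2}\min\{\xi_+,\omega r\}$.
- An odd function $\chi_r$ whose derivative equals 1 on $[0,2r]$, decreases linearly to 0 on $[2r,2r+2\omega r]$, and is 0 afterwards.

For $(u,y)\in\mathbb R\times\mathbb R^2$, define
$$F_{a,r}(u,y)=\phi(u)+\tfrac\mu2\|y\|^2+D_r(y)+B_r\big(u-a-\nu\chi_r(y_1)\big).$$
One may picture a ball $u$ that bounces off a wall at $a$. The bounce pushes a particle $y$, which is confined to a disc of radius $r$.

The Hessian of the last term is, almost everywhere, a positive semidefinite matrix plus the entry $-\nu B_r'\chi_r''$ in the direction $y_1$. This entry has size at most $1/2$, and it vanishes unless $\|y\|\ge2r$, where $\nabla^2D_r\succeq I/2$. Hence $F_{a,r}$ is $\mu$-strongly convex and $(\omega+2)$-smooth.

The *mean* of functions $F_1,\dots,F_N$ is the function $N^{-1}\sum_iF_i(\sqrt N z_i)$ of separate variables $z_i$. It has the same convexity and smoothness constants. When (1) is run on the mean, each $\sqrt Nz_i$ follows (1) on $F_i$ with the same coefficients. Function values and squared gradient differences are the averages of those of the $F_i$.

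Let $f$ be the sum, in separate variables, of three parts:

1. $\phi(w)$, started at $w=0$;
2. the mean of the functions $\frac12\lambda_iz^2$, each started at $z=1$, where $\lambda_i=\mu+i/(4S^2)$ for $i=0,\dots,4S^2$;
3. the mean of the $F_{a,r}$, each started at $u=0$, $y=(0,r/2)$, over $a\in\{1,\dots,S\}$ and all powers of two $r\in[1,S]$.

Then $f$ has $L=\omega+2$, $\kappa=(\omega+2)S$ and dimension $O(S^2)$. All its terms are nonnegative, and $f(x_0)\le5S$. Each $F_{a,r}$ has weight at least $c/(S\log S)$.

### 5.2 Intervals on which momentum is kept

Let $1\le\Gamma\le S^{1/3}$, and set
$$\bar K=\frac{S^{2/3}}{\Gamma^{1/3}\log^2S},\qquad\ell=\Gamma^{2/3}S^{2/3}\log^3S,\qquad W=\frac{8\bar K\ell}S .$$
We suppose, for a contradiction, that a $\Gamma$-controlled sequence of the form (1) has $w_K>S$ for some $K\le\bar K$.

The iterates depend continuously on the coefficients. After a small perturbation, all coefficients are positive, $w_K>S$, and
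$$f(x_k)\le6S,\qquad\sum_k\|g_{k+1}-g_k\|^2\le C\Gamma S. \tag{9}$$
We truncate the sequence so that $K$ is the first index with $w_K\ge S$.

Put $h_k=\beta_1\cdots\beta_k$, with $h_0=1$. Define *nodes* by $s_0=0$ and $s_{k+1}=s_k+h_k$. For $k<K$, give $s_k$ the *mass* $\theta_k=\alpha_k/h_k$, and let $\Theta(I)$ be the total mass in a set $I$.

Interpolate linearly between the values $x(s_k)=x_k$, with $x'(0-)=0$. Then (1) says exactly that **the slope $x'$ jumps by $-\theta_k\nabla f(x(s_k))$ at $s_k$**. Derivatives are right derivatives unless stated otherwise. By convexity, $f(x(s))\le6S$ for all $s$.

**Proposition 5.** Let $z\not\equiv0$ be continuous and linear between nodes, with slope jumps $-c_k\theta_kz(s_k)$, where $0\le c_k\le\lambda$.

1. If all $c_k=\lambda$, $b_1<b_2\le b_3<b_4$, and $z$ has no zero in $(b_1,b_4)$, then
$$\lambda\,\Theta[b_2,b_3]\le\frac1{b_2-b_1}+\frac1{b_4-b_3}.$$
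2. If $b_1<b_2$ are zeros of $z$, then $\lambda(b_2-b_1)\,\Theta(b_1,b_2)\ge4$.

*Proof.* For 1, assume $z>0$, so that $z$ is concave. The ratio $-z'/z$ is nondecreasing between nodes and jumps by $\lambda\theta_k$ at $s_k$. It is at least $-1/(b_2-b_1)$ just before $b_2$, and at most $1/(b_4-b_3)$ just after $b_3$.

For 2, take consecutive zeros, with $z>0$ between them and maximum $M$. The total drop of the slope is at least $4M/(b_2-b_1)$ and at most $\lambda M\,\Theta(b_1,b_2)$. ∎

Until $w$ reaches $S$, the jump of $w'$ at $s_k$ lies in $[\theta_k,2\theta_k]$. We work only on this part of the path, where $w$ is increasing and convex. The *advance* of a time interval is the increase of $w$ on it. A *window* is a half-open interval with advance $\ell$ and at most $W$ nodes, on which $w'$ varies by a factor at most $1+\nu$.

**Proposition 6.** There are at least $S/(8\ell)$ disjoint windows.

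*Proof.* Let $z(s;\lambda)$ be the path generated on $\lambda z^2/2$ from $z=1$. Then $P(\lambda)=z(s_K;\lambda)$ is a polynomial of degree at most $K\le S$, with $P(0)=1$. By (9), $|P(\lambda_i)|\le CS^2$ for all $i$.

On $[\mu,1+\mu]$, Markov's inequality states that $\max|P'|\le2K^2\max|P|$. So $|P|\le CS^2$ on the whole interval. Bernstein's growth inequality then gives
$$|P(\zeta)|\le CS^2\exp\big(2K\sqrt{|\zeta-\mu|}\big)\qquad(\zeta\in\mathbb C).$$
By Jensen's formula, for $\lambda\ge\mu$ the polynomial $P$ has at most $C(K\sqrt\lambda+\log S)$ zeros in $[0,\lambda]$.

The same bound holds for the number of zeros of $z(\cdot;\lambda)$ in $(0,s_K)$. Indeed, these zeros are simple and depend continuously on $\lambda$, and there are none for $\lambda=0$. A new one can enter only through $s_K$, which happens at a zero of $P$.

Divide time into the *blocks* $\{s:(1+\nu)^j\le w'(s)<(1+\nu)^{j+1}\}$, $j\in\mathbb Z$. Take three blocks with advance at least $A$, where $0<A\le S$. Let $v$ be the value of $w'$ at the start of the last one. The first and the last have length at least $A/(2v)$. Across the closed interval between them, $w'$ rises by at least $v-v/(1+\nu)$, so that interval has mass at least $\nu v/4$.

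By Proposition 5(1), $z(\cdot;17/(\nu A))$ vanishes strictly between the start of the first block and the end of the last. Hence at most $C(K/\sqrt A+\log S)$ blocks have advance at least $A$.

Summing over dyadic $A$, the blocks with advance below $\ell$ have total advance at most
$$C(\bar K\sqrt\ell+\ell\log S)\le S/2 .$$
The other blocks contain at least $S/(4\ell)$ disjoint intervals of advance $\ell$. At most $\bar K/W=S/(8\ell)$ of these contain more than $W$ nodes. ∎

### 5.3 Setting the discs in rotation

Fix a window. Multiplying all times by a constant and dividing all masses by it preserves the jump rule. We may therefore assume that $1\le w'\le1+\nu$ on the window. Its length then lies in $[\ell/2,\ell]$, and **its interior has mass at most $\nu$**.

We cut the window into *cells*, from left to right. A cell that starts at $b$ has as its length the least $d>0$ with
$$\Theta[b+d/2,\,b+d]\ge1/d \tag{10}$$
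and $b+d$ inside the window. Such a cell is *complete*. If there is no such $d$, the rest of the window forms one last cell.

A complete cell contains a node in $(b,b+d]$, so there are at most $W$ complete cells. In every cell, minimality of $d$, applied to $d/2$ and to lengths just below $d$, gives
$$\Theta(I)\le3/d,\qquad I=(b+d/4,\,b+d). \tag{11}$$
For a cell with $d\ge S^{1/3}$, put $p=d/(2q)$, and let $r$ be the power of two in $[80\nu p,160\nu p)$. For large $S$ we have $1\le r\le S$.

**Proposition 7.** Consider a cell with $d\ge S^{1/3}$.

1. We have $d\le\ell/\log^2S$.
2. Suppose that the cell is complete and that $b+3d/2$ lies in the window. Then at least $p/2$ integers $a$, each attained by $w$ inside the cell, have the following property. From time $b+3d/2$ to the end of the window, the term $B_r$ of $F_{a,r}$ vanishes, and the angular momentum $J=y_2y_1'-y_1y_2'$ is constant and at least $\nu r/8$.

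*Proof.* Let $w(t_0)=a$ with $t_0$ in the cell, and follow the component $F_{a,r}$. Put
$$\xi=u-a-\nu y_1,\qquad\xi_*=\mu(2S-a)/\omega\in[\nu,2\nu].$$
As long as $\|y\|\le r$, the coordinates $y_2$ and $y_1+\nu u$ feel only the quadratic terms. Thus $y_1+\nu u=\nu w$, and
$$y_2=\frac r2\Big(1-\frac w{2S}\Big)\in\Big[\frac r4,\frac r2\Big],\qquad y_1=\frac\nu{1+\nu^2}(w-a-\xi). \tag{12}$$
Before $t_0$ we have $\xi=w-a$. While $0\le\xi\le\omega r$ and $\|y\|\le r$, the slope of $\xi$ jumps by $-\omega\theta_k(\xi-\xi_*)$.

The upward jumps during this contact total at most $2\nu$, so $\xi'\le2$. Hence, during contact and up to time $t_0+5p$, both $\xi$ and $w-a$ lie in $[0,10p]$. This gives $|y_1|\le r/8$ and $\xi<\omega r$, so the formulas above remain valid throughout that period.

The coordinate $\xi$ reaches $\xi_*$ at a time $t_1\le t_0+1$, with slope $v_1\in[1,2]$. Afterwards it is concave as long as $\xi\ge\xi_*$. Put $p_1=d/(6\omega)\le p$. If $(t_1,t_1+p_1)\subset I$, then by (11) the slope drops there by at most $\omega v_1p_1\cdot3/d=v_1/2$. So
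$$\xi(t)-\xi_*\ge(t-t_1)/2\qquad\text{on }[t_1,t_1+p_1]. \tag{13}$$

*Part 1.* Let $t=b+d/2$. At least $p_1/4$ integers $a$ have $t_0\in[t-p_1,\,t-p_1/2-1]$. For each of them, (13) gives $\xi(t)\ge p_1/4$, so $B_r(\xi(t))\ge cd^2$. Therefore
$$6S\ge f(x(t))\ge\frac{cd^3}{S\log S},$$
and $d\le CS^{2/3}\log^{1/3}S\le\ell/\log^2S$.

*Part 2.* By (10), some interval $[b^*,b^*+p]\subset[b+d/2,b+d]$ has mass at least $1/(qd)=1/(2q^2p)$. Take the integers $a$ with $t_0\in[b^*-2p,\,b^*-p-1]$. There are at least $p/2$ of them.

Since $\omega>4q^2$, Proposition 5(1) shows that $\xi$ returns to $\xi_*$ at a time $t_2\le b^*+2p$. By (13) and concavity,
$$-\xi'(t_2)\ge\frac{p_1/2}{4p}=\frac{q\nu}{24}\ge64\nu .$$
So $\xi$ reaches 0 at a time $t_3\le t_2+1$, with $v:=-\xi'(t_3)\ge32\nu$. Note that $t_3\le t_0+5p$ and $t_3<b+3d/2$.

By (12), at time $t_3$ we have $0\le y_1\le r/8$ and $y_2'\le0$. The speed $v_y=y_1'(t_3)$ satisfies
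$$\nu/2<v_y\le\nu(2+v)\le v/8 .$$
Hence $J\ge\nu r/8$ at $t_3$. As long as $B_r$ vanishes, the jumps of $y'$ are parallel to $y$, so $J$ is constant. It remains to exclude a second contact.

We have $u'(t_3)=-v+\nu v_y$. Without contact, $u'$ is nondecreasing, so $u\ge-v\ell$ and $\mu(2S-u)\le2+v$. The later jumps of $u'$ therefore total at most $\nu(2+v)\le v/8$. This gives $u'\le-v/2\le-4v_y$.

Until $y_1$ reaches $r/2$, its slope lies in $(0,v_y]$, because it loses at most $\nu\mu r/2\le\nu/2$. During this time $\xi$ decreases, so there is no contact. If $y_1$ reaches $r/2$, then at that moment
$$u-a\le\nu r/8-4\cdot 3r/8<-1.4\,r .$$
Afterwards $u$ keeps decreasing, while $\nu|\chi_r|\le(1+2\nu)r$. So the argument of $B_r$ stays negative. ∎

### 5.4 The cost of rotation

**Proposition 8.** Consider a complete cell with $d\ge S^{1/3}$, and nodes $s_i\le b$ and $s_j\ge b+2d$. Suppose that on $[s_i,s_j]$ the component $F_{a,r}$ has $B_r=0$ and $J\ge\nu r/8$. Then the norms of the differences of $\nabla F_{a,r}$ over the steps $i,\dots,j-1$ sum to at least $r/60$.

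*Proof.* Suppose first that $\|y\|\le2r$ on $I$. The angular speed of $y$ is $J/\|y\|^2$, so on $I$ it turns by at least
$$\frac{\nu r}8\cdot\frac{3d}4\cdot\frac1{4r^2}>\frac{3q}{10240}>\pi .$$
Then the projection of $y$ on some line has two zeros in $I$. This contradicts Proposition 5(2) with $\lambda=1+\mu$, because $|I|\,\Theta(I)\le9/4$ by (11).

By convexity of the norm, the value $y^*$ of $y$ at one of the nodes $s_i,\dots,s_j$ therefore satisfies $G:=\|y^*\|-r\ge r$.

We claim that $\|y-y^*\|\ge G/20$ at another of these nodes. Otherwise the whole path on $[b,b+2d]$ stays within $G/20$ of $y^*$. Let $z$ be its coordinate in the direction of $y^*$. The gradient in that direction is at least $0.9G$. So $z$ is concave, and by (10) its slope drops by at least $0.9G/d$ across $[b+d/2,b+d]$.

On the other hand, $z$ varies by at most $G/10$. Its slope is thus at most $0.2G/d$ just before that interval and at least $-0.1G/d$ just after it. This contradiction proves the claim.

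The function $D_r$ is convex, and $\nabla^2D_r\succeq I/3$ within distance $G/2$ of $y^*$. So the gradients at the two nodes differ by at least $G/60\ge r/60$. ∎

**Theorem 9.** Let $S$ exceed an absolute constant. Let $f$ and $x_0$ be as in Section 5.1, so that $\kappa=(\omega+2)S$, and let $1\le\Gamma\le S^{1/3}$. Every $\Gamma$-controlled sequence of the form (1) with
$$K\le\frac{S^{2/3}}{\Gamma^{1/3}\log^2S}$$
satisfies
$$f(x_K)-f^*\ge\tfrac1{10}\,(f(x_0)-f^*)\qquad\text{and}\qquad\|g_K\|\ge1 .$$

*Proof.* If $w_K\le S$, then $f(x_K)-f^*\ge\phi(w_K)\ge S/2$ and $\|g_K\|\ge|\phi'(w_K)|\ge1$, which gives the statement. So it suffices to refute the assumption of Section 5.2.

Fix a window. Complete cells shorter than $\ell/(8W)$ cover a length of at most $\ell/8$. By Proposition 7(1), so does the last cell. The remaining cells cover at least $\ell/4$, and each has length at least $\ell/(8W)\ge S^{1/3}$.

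Group these cells by their value of $r$. There are at most $C\log S$ groups, and lengths within a group differ by a factor below 2. So one group consists of $N$ cells with
$$Nr\ge c\,\ell/\log S .$$
Proposition 7(1) also gives $N\ge c\log S$, so $N$ is large. Number the cells of this group in time order.

Apply Proposition 7(2) to the cells with index at most $N/4$. This gives at least $c\ell/\log S$ distinct components $F_{a,r}$. Each is in rotation by the end of the next cell of the group, and stays so until the window ends.

For each such component, apply Proposition 8 to the cells whose index $i\in[N/2,N-3]$ is a multiple of 5. Every complete cell contains a node. Hence the two nodes required for cell $i$ can be chosen in cells $i-1$ and $i+3$, and the resulting sets of steps are disjoint.

The norms of the gradient differences of this component therefore sum to at least $cNr\ge c\ell/\log S$, over at most $W$ steps. By the Cauchy–Schwarz inequality, their squares sum to at least $c\ell^2/(W\log^2S)$.

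Different windows give different values of $a$. We multiply the number of windows, the number of components per window, their weight, and the last bound:
$$\sum_k\|g_{k+1}-g_k\|^2\ge c\,\frac S\ell\cdot\frac\ell{\log S}\cdot\frac1{S\log S}\cdot\frac{\ell^2}{W\log^2S}\ge\frac{c\,\ell S}{\bar K\log^4S}=c\,\Gamma S\log S .$$
For large $S$ this contradicts (9). ∎

**Remark.** Both theorems carry over to the stationarity measure used in [1]. Let $f$ be smooth and convex, with initial level set of diameter $D$.

Theorem 4 uses strong convexity only through the bound $f(x)-f^*\le\kappa\|\nabla f(x)\|^2/(2L)$ at the start of a cycle. While $\|\nabla f(x)\|>\varepsilon$, this holds with $\kappa=2LD/\varepsilon$. The function in Theorem 9 has $LD=O(S)$.

Up to logarithms, the best complexity of reaching $\|\nabla f\|\le\varepsilon$ under (1) and (2), for fixed $\gamma\le1/5$, thus lies between $(LD/\varepsilon)^{2/3}$ and $(LD/\varepsilon)^{3/4}$.

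## 6 Conclusions

For gradient methods with momentum under an Armijo test with fixed $\gamma\le1/5$, the optimal exponent of the condition number lies in $[2/3,3/4]$. The lower bound holds for every $\gamma$ and for the other searches of Proposition 1. No model, formula or restart rule for nonnegative coefficients can bring the exponent down to $1/2$.

We have not determined the exact exponent. The lower bound does not cover negative coefficients, which the Polak–Ribière formula and the subproblem of [1] can produce. Algorithm 1 is randomized and uses $L$ and $\mu$. Its constants were not optimized, and we make no claim about its practical performance.
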